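# On the uniqueness of the path of stationary points over arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

Let $M$ be a real matrix of order $n\ge5$. We prove that the following three properties are equivalent. First, on every pointed closed convex cone and for every covering vector, Eaves' connected set of stationary points of $Mx+q$ is unique for almost every $q$. Second, the stationary points which Lemke's algorithm finds on truncated polyhedral cones converge almost everywhere whenever the cones converge. Third, $M+M^T$ has at most one negative eigenvalue or $M$ has rank at most two. For affine maps in these dimensions, and up to null sets of constant terms, this answers Eaves' question on uniqueness. For a complex matrix of order at least three the condition says that the matrix is monotone or has rank at most one. We also prove uniqueness, after almost every constant perturbation, for every continuous map that becomes monotone on adding a symmetric linear map of rank one.

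## 1. Introduction

Let $S\ne\{0\}$ be a closed convex cone in $R^n$, let $S^*=\{p:\langle p,x\rangle\ge0\text{ for all }x\in S\}$, and let $e\in\operatorname{int}S^*$ be a *covering vector*. Thus $S$ is pointed, but it may have empty interior. We regard $C^n$ as $R^{2n}$. Put

$$D_r=\{x\in S:\langle e,x\rangle\le r\},\qquad K=\{x\in S:\langle e,x\rangle=1\}.$$

For cones with a common covering vector, $S_k\to S$ means that their bases $K_k$ converge to $K$ in the Hausdorff metric.

Let $g:S\to R^n$ be continuous. A point $x\in D$ is a *stationary point* of $(D,g)$ if it minimizes $\langle g(x),\cdot\rangle$ on $D$. The stationary points of $(S,g)$ are the *solutions* of the complementarity problem

$$x\in S,\qquad g(x)\in S^*,\qquad\langle g(x),x\rangle=0 .$$

The map $g$ is *monotone* if $\langle g(x)-g(y),x-y\rangle\ge0$ on $S\times S$.

Let $\Sigma$ be the set of $x\in S$ that are stationary for $(D_r,g)$ with $r=\langle e,x\rangle$. An *Eaves set* is a closed connected set $T\subset\Sigma$ containing a stationary point of $(D_r,g)$ for every $r\ge0$. By [17, Lemma 2.5], the last requirement says that $T$ contains $0$ and either is unbounded or contains a solution.

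We say that $(S,e,g)$ has a *unique path* if the component of $0$ in $\Sigma$ is one of the following:

- the point $0$, which is a solution;
- an arc from $0$ whose other end is the only solution on it;
- an unbounded homeomorphic image of $[0,\infty)$, starting at $0$ and containing no solution.

This component is then the only Eaves set.

Lemke [12] constructed an Eaves set by pivoting when $g$ is affine and $S$ is the orthant. Eaves [7] proved existence for continuous $g$, and asked which conditions make the set arcwise connected and which make it unique. Nanda and Nanda [17] proved existence on arbitrary cones, and showed that strict monotonicity gives both properties.

Once strict monotonicity is dropped, degenerate data have to be excluded: if $g\equiv-e$, then $\Sigma=S$. The classical remedy is to perturb the constant term. If $S$ is polyhedral and $g(x)=Mx+q$, then for every $M$ and almost every $q$ there is a unique path, and Lemke's algorithm traces it (see Eaves [8] and Cao and Ferris [5]). Its first point that is a solution or satisfies $\langle e,x\rangle=r$ is a stationary point of $(D_r,g)$. We call it the *Lemke point* $x(S,q,r)$. For smooth equations the corresponding result is that of Chow, Mallet-Paret and Yorke [6].

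We determine the matrices for which this remedy works on all cones. Theorem 3.4 states that, for $n\ge5$, they are exactly those satisfying

(1.1) $\quad M+M^T$ *has at most one negative eigenvalue, or* $\operatorname{rank}M\le2$.

Eigenvalues are counted with multiplicity. The same condition decides whether Lemke's algorithm extends to general cones by polyhedral approximation. For each matrix violating (1.1) we construct a convergent sequence of polyhedral cones whose Lemke points oscillate between two limits, for almost all data in an open set. The sufficiency of (1.1) holds in every dimension, and its first alternative extends to continuous maps (Theorem 3.1). Necessity is proved only for affine maps and $n\ge5$.

The closest earlier work on branching is that of Alberti, Bianchini and Crippa [1]. They used Moore's triod theorem to exclude branching in almost every level set of a Lipschitz function on the plane, or of a $C^{1,1/2}$ map $R^d\to R^{d-1}$. They also constructed less regular maps whose level sets branch. We borrow their use of Moore's theorem. In our counterexamples the map is a prescribed affine one, so all the irregularity must be carried by a convex cone. We absorb perturbations by overlapping corrections at every scale. This idea comes from the blenders of Bonatti and Díaz [4]; see also Berger [3].

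## 2. Preliminary results

A *triod* is a union of three arcs which have one common end, the vertex, and are otherwise disjoint. *Length* means one-dimensional Hausdorff measure. We need three classical facts, for which see [10, Chapter 3], [16, Chapter 8] and [15].

**PROPOSITION 2.1.** *A continuum of finite length is locally connected and arcwise connected. A locally connected continuum without triods is a point, an arc or a simple closed curve. Every family of pairwise disjoint triods in the plane is countable.*

**LEMMA 2.2.** *Let $F:R^n\times R\to R^n$ be locally Lipschitz. Almost every level set $Z$ of $F$ has the following properties.*

*(i) $Z$ has locally finite length, and $F$ is differentiable with rank $n$ at all points of $Z$ outside a set of length zero.*

*(ii) Each point $(z,0)\in Z$ is an end of an arc in $Z$ whose other points have negative last coordinate.*

Proof. Part (i) follows from Rademacher's theorem and the coarea formula [11, 3.2.11]. By the area formula, for almost every value the map $F(\cdot,0)$ has an invertible derivative at each preimage $z$. Such a preimage is isolated and has local degree $\pm1$. Degree continuation gives a continuum in $Z\cap(B\times[-\delta,0])$ from $(z,0)$ to $B\times\{-\delta\}$, where $B$ is a small ball about $z$ and $\delta>0$ is small. This continuum has finite length, so it contains the required arc.

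**LEMMA 2.3.** *Let $X\subset R^m\times R^n$ be locally closed, with sections $X_q\subset R^m$, and let $b\ne0$. Suppose that, on almost every line $q+Rb$, the sets $X_{q+tb}$ with $t$ outside a null set admit continuous injections into the plane with pairwise disjoint images. Then $X_q$ contains no triod for almost every $q$.*

Proof. The pairs consisting of a vector $q$ and an embedding of a fixed triod in $X_q$ form a Borel subset of a Polish space. Hence the set of exceptional $q$ is analytic, and therefore measurable. By Proposition 2.1 it meets almost every line parallel to $b$ in a null set. Now apply Fubini's theorem.

For the map $g+q$ define

$$\theta(x)=-\min_{y\in K}\langle g(x)+q,y\rangle,\qquad \Gamma=\{x\in S:\langle g(x)+q+\theta(x)e,x\rangle=0\}.$$

Thus $ry$, with $r>0$ and $y\in K$, lies in $\Gamma$ exactly when $y$ minimizes $\langle g(ry)+q,\cdot\rangle$ on $K$. We have

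$$\Sigma=\{0\}\cup\{x\in\Gamma:\theta(x)\ge0\},$$

and a point of $\Sigma$ is a solution exactly when $\theta(x)\le0$.

Suppose that $g+C$ is monotone for some matrix $C$; this is so for every affine $g$. For $z\in R^n$ let $Jz$ be the unique stationary point on $S$ of the strongly monotone map $x\mapsto g(x)+Cx+x-z$. The map $J$ is nonexpansive (Minty [14]). Put

$$F(z,\theta)=z-(I+C)Jz+\theta e,\qquad Z_q=F^{-1}(-q).\tag{2.1}$$

The points of $Z_q$ correspond, through $x=Jz$ and $z=x+Cx-q-\theta e$, to the pairs $(x,\theta)$ for which $x$ solves the complementarity problem of $g+q+\theta e$. Hence $Z_q$ is the union of a homeomorphic copy of $\Gamma$, on which $\theta=\theta(x)$, and the ray $x=0$, $\theta\ge\theta(0)$.

**LEMMA 2.4.** *Let $g$ be continuous and $g+C$ monotone. For almost every $q$, the set $\Gamma$ has locally finite length, and $(S,e,g+q)$ has a unique path provided that*

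(2.2) $\quad\Gamma$ *contains no triod and no arc having $0$ as an interior point.*

*Condition* (2.2) *holds whenever $Z_q$ contains no triod.*

Proof. The last assertion follows from the description of $Z_q$. Take $q$ such that Lemma 2.2 applies to $Z_q$ and $\theta(0)\ne0$. Each bounded part of $\Gamma$ is a Lipschitz image of a bounded part of $Z_q$, so it has finite length. If $\theta(0)<0$, then $0$ is a solution and is isolated in $\Sigma$.

Let $\theta(0)>0$, and let $T$ be the component of $0$ in $\Sigma$. By the existence theorem [17, Theorem 3.1], $T$ is unbounded or contains a nonzero solution. For $x\in T$ and small $\delta$, each component of $T\cap\bar B(x,2\delta)$ that meets $B(x,\delta)$ reaches the outer sphere, and so has length at least $\delta$. There are only finitely many such components. Hence $x$ has a neighbourhood in $T$ which is a continuum of finite length.

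By Proposition 2.1 and (2.2), $T$ is a connected one-dimensional manifold with $0$ as a boundary point. By Lemma 2.2(ii), an arc of $\Gamma$ leaves each solution into the region $\theta<0$. A solution at an interior point of $T$ would therefore be the vertex of a triod. This proves the lemma.

**LEMMA 2.5.** *Let $S_k\to S$, where the $S_k$ are polyhedral and the Lemke points $x(S_k,q,r)$ are defined. Suppose that, for the cone $S$, the component of $0$ in $\Sigma\cap D_r$ contains only one point $x^*$ which is a solution or satisfies $\langle e,x^*\rangle=r$. Then $x(S_k,q,r)\to x^*$.*

Proof. A point $x\in S$ lies in $\Sigma$ if and only if

$$\langle Mx+q,x\rangle=-\max(\theta(x),0)\langle e,x\rangle .$$

The functions $\theta$ of the cones $S_k$ converge locally uniformly to that of $S$. Therefore every Hausdorff limit of a subsequence of the paths, stopped at their Lemke points, is a continuum in $\Sigma\cap D_r$ containing $0$. Every limit of Lemke points lies in such a continuum, and is a solution or satisfies $\langle e,x\rangle=r$. It must be $x^*$.

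Let $Y(p)$ be the set of minimizers of $\langle p,\cdot\rangle$ on $K$. The next lemma is in the spirit of Ewald, Larman and Rogers [9].

**LEMMA 2.6.** *Let $P$ be the orthogonal projection onto a two-dimensional subspace $U$. For almost every $q$, the map $P$ is injective on $Y(q+p)$ for every $p\in U$.*

Proof. Fix a vector $a$ from a basis of $U^\perp$ and rationals $t_1<t_2$. Let $B$ be the set of $q$ for which some $Y(q+p)$, $p\in U$, contains points $y_1,y_2$ with $Py_1=Py_2$ and $\langle a,y_i\rangle=t_i$. These countably many $F_\sigma$ sets cover the exceptional set. It suffices to show that $B$, if nonempty, meets each line $q+Ra$ in a null set.

For $z\in U$ put

$$k_i(z)=\min\{\langle q,y\rangle+\tfrac12|z-Py|^2:y\in K,\ \langle a,y\rangle=t_i\}.$$

These are Moreau envelopes of convex functions. So they are $C^{1,1}$, with gradient $z-Py$ at a minimizer $y$. Suppose that $q+ta\in B$, with associated $p,y_1,y_2$. At $z=Py_1-p$ the point $y_i$ is a minimizer for $k_i$. Hence

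$$\nabla k_1(z)=\nabla k_2(z),\qquad k_1(z)-k_2(z)=\langle q,y_1-y_2\rangle=t(t_2-t_1).$$

The critical values of a $C^{1,1}$ function on the plane form a null set (Bates [2]), and the lemma follows.

We now prepare the counterexamples. Write $\zeta=(u,v)\in R^2\times R$, call $v$ the height, and let $Q=\{|u|\le1,\ |v|\le1\}$. Fix a real number $\kappa$, which will come from the skew part of $M$. Put $\mu=8(1+\kappa^2)$ and $u^\perp=(-u_2,u_1)$. To a function $\Phi(u,v)$ we associate the map

$$G_\Phi=\kappa u^\perp+\nabla_u\Phi .$$

The quadratic $\Phi_0=-\kappa u_1u_2+\frac12\mu u_2^2$ satisfies

$$D_u^2\Phi_0\ge-\tfrac18I,\qquad G_{\Phi_0}=(-2\kappa u_2,\mu u_2).$$

Let $\ell$ be a line in $R^2$ with unit tangent $\mathbf t$, and let $\nu$ be the signed distance from $\ell$ in the direction $\mathbf t^\perp$. Moving $\Phi_0$ rigidly and adding a linear term gives a quadratic $\Phi_\ell$, unique up to a constant, such that

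$$G_{\Phi_\ell}=\nu\,(\mu\mathbf t^\perp-2\kappa\mathbf t).\tag{2.3}$$

Take a smooth function $\psi$ of compact support with $\psi(0)=0$ and $\psi'(t)=t(t-\frac13)(t-\frac23)$ on $[-2,2]$. For small $\varepsilon>0$ put

$$\sigma=\Phi_0+\varepsilon\psi(u_1).$$

The zeros of $G_\sigma$ in $Q$ form three vertical segments. Their local degrees in $u$ are $+1,-1,+1$. Accordingly, the top and the bottom of $Q$ each carry two *positive points* and one *negative point*.

Call a smooth function $\Phi$ *admissible* if $D_u^2\Phi\ge-\frac14I$ and $\Phi=\sigma$ outside a compact subset of $\operatorname{int}Q$. A *regular arc* is an arc of zeros of $G_\Phi$ along which $DG_\Phi$ has rank two.

DEFINITION. A *switch* is an admissible function with three disjoint regular arcs in $Q$. One joins the two negative points. The others join each positive point on the top to the positive point on the bottom that is not beneath it.

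A *relay* is an admissible function $\Phi$ together with similarities $L_j(u,v)=a_j+\rho(O_ju,v)$, $1\le j\le N$, where the $O_j$ are rotations. We require the following.

(R1) The cylinders $Q_j=L_jQ$ are disjoint and lie in $\operatorname{int}Q$. Near $Q$, the function $\Phi\circ L_j-\rho^2\sigma$ is affine and $G_\Phi\circ L_j=\rho O_jG_\sigma$.

(R2) There are disjoint regular arcs lying, except for their ends, in $\operatorname{int}Q\setminus\bigcup Q_j$. One joins the two negative points of $Q$. The others match the positive points on the top of $Q$ with those on the top of $Q_1$, those on the bottom of each $Q_j$ $(j<N)$ with those on the top of $Q_{j+1}$, and those on the bottom of $Q_N$ with those on the bottom of $Q$.

**LEMMA 2.7.** *If $\varepsilon$ is small enough, there is a switch, and there are relays with $N\rho^2$ arbitrarily large.*

Proof. We first deform the plane of zeros of $G_{\Phi_0}$, and then cut the arcs out of the resulting surface.

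*Bending.* Let $h$ be the continuous odd function that equals $u_1$ on $[0,\frac14]$, equals $\frac12-u_1$ on $[\frac14,\frac12]$, and vanishes beyond. For $0\le t\le1$ the graph of $th$ has corners $c_1,\dots,c_4$ and edges on lines $\ell_0,\dots,\ell_4$. Take $\Phi_{\ell_0}=\Phi_0$, and choose the other constants so that $\Phi_{\ell_j}(c_j)=\Phi_{\ell_{j-1}}(c_j)$. Both gradients at $c_j$ equal $-\kappa c_j^\perp$. So $\Phi_{\ell_j}-\Phi_{\ell_{j-1}}$ is a quadratic form in $u-c_j$ with coefficients $O(t)$. Along each edge the differential is $-\kappa\langle u^\perp,du\rangle$. Since $\int h=0$, it follows that $\Phi_{\ell_4}=\Phi_0$.

Let $\beta$ be smooth, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. Let $\chi$ be a smooth cutoff equal to $1$ for $|u|\le\frac23$ and to $0$ for $|u|\ge\frac34$. For $\delta>0$ put

$$B_t=\Phi_0+\chi\sum_{j=1}^4\beta\!\left(\frac{u_1-c_{j,1}}{\sqrt{|u-c_j|^2+\delta^2}}\right)(\Phi_{\ell_j}-\Phi_{\ell_{j-1}}).$$

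The $m$th derivatives of the $j$th coefficient are $O(|u-c_j|^{-m})$, uniformly in $\delta$. Hence $|D^2(B_t-\Phi_0)|=O(t)$, uniformly in $\delta$. Near a point of the $j$th edge at distance at least $\delta$ from the corners, the sum telescopes and $B_t=\Phi_{\ell_j}$.

Fix $t_0>0$ such that $D^2B_t\ge-\frac16I$ for $t\le t_0$. Put $\Phi_*(u,v)=B_{t(v)}(u)$, where $t(v)\in[0,t_0]$ is smooth, equals $t_0$ for $|v|\le1-2\delta$, and vanishes for $|v|\ge1-\delta$. Consider the part of the surface $u_2=t(v)h(u_1)$ in $Q$ on which $|v|<1-2\delta$ and $|u_1-c_{j,1}|>\delta$ for all $j$. It consists of five rectangles. As $\delta\to0$, their total area tends to $2(1+\sqrt{1+t_0^2})>4$.

A cylinder $Q_j$ centred on a rectangle uses area $4\rho^2$. So, taking first $\delta$ and then $\rho$ small, we can place disjoint cylinders on the rectangles with

$$N\rho^2>1 .$$

We stack them in separated vertical columns, within the regions where $\Phi_*$ equals some $\Phi_{\ell_i}$. The rotation $O_j$ turns the $u_1$-axis parallel to the corresponding edge.

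Draw smooth arcs on the surface with the ends prescribed in (R2), continuing the vertical zero segments at those ends. The positive arcs descend through one column, climb between the columns, descend through the next, and so on. In the slab $|v|\le1-\delta$ all arcs follow curves $u_1=\text{const}$ away from the corners, and they do not overlap. We may arrange that there are finitely many horizontal tangents. We may also arrange that the only intersections are finitely many transversal double points in the plane regions $|v|>1-\delta$, with both branches nonhorizontal.

*Twisting.* Let $\gamma(s)$ be smooth, equal to $1$ near $0$ and to $0$ for $s\ge\frac12$. By letting it vary slowly with $\log s$, we make $|s\gamma'|+|s^2\gamma''|$ as small as we wish. Let $O_\vartheta$ denote rotation through $\vartheta$, and put

$$W_\vartheta(u)=\Phi_0(O_{-\vartheta\gamma(|u|)}u),\qquad0\le\vartheta\le\pi .$$

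Its Hessian is everywhere close to a rotated copy of $D_u^2\Phi_0$, so it is at least $-\frac16I$. Near $0$, the function $W_\vartheta$ is the quadratic of the rotated axis. In particular $W_\pi=\Phi_0$ near $0$.

Take a small cylinder about each double point. As $v$ decreases through it, let $\Phi_*-\Phi_0$ run through translated and quadratically rescaled copies of $W_\vartheta-\Phi_0$, from $\vartheta=0$ to $\pi$. Then let it return to $0$ through scalar multiples. We do this smoothly in $v$. The bound on $D_u^2\Phi_*$ is preserved, however small the height of the cylinder. Take the height so small that the two branches meet the cylinder only where $\gamma=1$. Reroute them along opposite halves of the rotating line. They change places without meeting.

The arcs are now embedded and disjoint. Near each of their points, $G_{\Phi_*}(\cdot,v)$ has the form (2.3) for a line depending smoothly on $v$.

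*Cutting out the arcs.* Define $\varphi=\psi(u_1)$ near the complement of $\operatorname{int}Q$, and by $\varphi\circ L_j=\rho^2\psi(u_1)$ near each $Q_j$. Along an arc choose $\mathbf t$ continuously, and use the local coordinates $\tau=\langle u,\mathbf t\rangle$, $\nu$, $v$. We extend $\varphi$ near the arc so that it is independent of $\nu$, and so that on the surface $\nu=0$ the function $\partial_\tau\varphi$ vanishes along the arc with nonzero differential.

To do this, first choose $\partial_\tau\varphi$ on a thin strip about the arc. The germs prescribed at the two ends are positive on the same side of the arc, because the arc descends at both ends and $\psi''$ has the same sign at both. So they can be joined. Next integrate locally in $\tau$. Two local primitives differ by a function of $v$, and can be patched by a cutoff in $v$ at any point where the arc is not horizontal. Finally extend $\varphi$ smoothly to the rest of $Q$.

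Put $\Phi=\Phi_*+\varepsilon\varphi$. Near the arcs,

$$G_\Phi=(\varepsilon\,\partial_\tau\varphi-2\kappa\nu)\,\mathbf t+\mu\nu\,\mathbf t^\perp ,$$

so they are regular for every $\varepsilon>0$. For small $\varepsilon$ the function $\Phi$ is admissible, and we have a relay with $N\rho^2>1$. The same construction, without bending or cylinders $Q_j$, gives a switch.

*Iteration.* The function $\Phi+\sum_j\rho^2(\Phi-\sigma)\circ L_j^{-1}$ is a relay for the similarities $L_iL_j$, ordered lexicographically. Indeed, the arcs concatenate, and by (R1) the Hessians on $Q_j$ are rotated copies of those of $\Phi$. Repeating the substitution replaces $N\rho^2$ by arbitrarily high powers of itself. This completes the proof.

Fix such an $\varepsilon$. For a map $E:Q\to R^2$ write $\|E\|=\sup|E|+\operatorname{Lip}E$. If $\|E\|$ is small, then $G_\sigma+E$ has exactly three zeros on the top and three on the bottom of $Q$, with the same degrees as before. We still call them positive and negative points.

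**LEMMA 2.8.** *There are $\varepsilon_1>0$, an integer $N$, a $C^{1,1}$ function $\Psi$, and smooth functions $\Psi_{k,A}$, indexed by $k\ge1$ and $A\subset\{1,\dots,N\}^k$, with the following properties.*

*(i) All these functions equal $\sigma$ outside $Q$, have uniformly bounded second derivatives, and satisfy $D_u^2\ge-\frac12I$. Moreover $\sup_A\sup|\Psi_{k,A}-\Psi|\to0$.*

*(ii) If $\|E\|\le\varepsilon_1$, the four positive points lie in one component of the zero set of $G_\Psi+E$ in $Q$.*

*(iii) Fix $k$. Let $E_A$ be smooth maps with $\|E_A\|\le\varepsilon_1$ such that $E_A(\zeta)$ depends on $A$ only through the value and gradient of $\Psi_{k,A}$ at $\zeta$. Suppose that $0$ is a regular value of every $G_{\Psi_{k,A}}+E_A$. Then the curve of zeros starting at a given positive point on the top of $Q$ ends at a positive point on the bottom. Each of the two possible ends occurs for exactly half of the sets $A$.*

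Proof. Take a switch $\Phi'$, and a relay $\Phi$ with $N\rho^2$ so large that the closed unit disc contains a $\rho/2$-dense sequence $b_1,\dots,b_N$.

There is $\varepsilon_2>0$ such that adding a map of norm at most $\varepsilon_2$ to $G_\sigma$, $G_{\Phi'}$ or $G_\Phi$ preserves the following features:

- there are no zeros on the sides of $Q$ or, for the relay, of the $Q_j$;
- there are exactly three zeros on each top and bottom, with the given degrees;
- these zeros are joined by arcs as specified.

The first follows from compactness. The others follow from the contraction principle at nondegenerate zeros and along regular arcs.

Choose smooth cutoffs $\chi_j$, equal to $1$ near $Q_j$ and with disjoint supports in $\operatorname{int}Q$. Put

$$\Phi_1=\Phi+\varepsilon_0\sum_j\chi_j\langle b_j,u\rangle .$$

Here $\varepsilon_0>0$ is so small that $D_u^2\Phi_1\ge-\frac12I$ and

$$\|\nabla_u(\Phi_1-\Phi)\|+3\varepsilon_0/\rho\le\varepsilon_2 .\tag{2.4}$$

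Set $\varepsilon_1=\varepsilon_0\rho/6$. For a word $\omega=j_1\dots j_l$ write $L_\omega=L_{j_1}\cdots L_{j_l}$, $O_\omega=O_{j_1}\cdots O_{j_l}$ and $Q_\omega=L_\omega Q$. Define

$$\Psi_k=\sigma+\sum_{|\omega|<k}\rho^{2|\omega|}(\Phi_1-\sigma)\circ L_\omega^{-1},\qquad \Psi_{k,A}=\Psi_k+\sum_{\omega\in A}\rho^{2k}(\Phi'-\sigma)\circ L_\omega^{-1},$$

and let $\Psi=\lim\Psi_k$. The convergence is in $C^1$. By (R1), every Hessian of $\Psi_{k,A}$ is a rotated copy of a Hessian of $\sigma$, $\Phi_1$ or $\Phi'$. This gives (i).

Let $G$ be one of the maps in (ii) or (iii), with error term $E$. In case (iii) we use only words of length at most $k$. For $|\omega|=l$ define $E_\omega$ on $Q$ by

$$(G_{\Psi_l}+E)\circ L_\omega=\rho^lO_\omega(G_\sigma+E_\omega).$$

Then

$$E_{\omega j}=\rho^{-1}O_j^{-1}(E_\omega\circ L_j+\varepsilon_0b_j),$$

so all $E_\omega$ have Lipschitz constant at most $\varepsilon_1$.

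We select a nested sequence of cylinders on which $\sup|E_\omega|\le\varepsilon_0$, starting with $Q$. Fix $\zeta^*\in\partial Q$. Given a selected word $\omega$, append the first $j$ for which

$$|E_\omega(\zeta^*)+\varepsilon_0b_j|\le\varepsilon_0\rho/2 .$$

Since $\operatorname{diam}Q<3$, we have $\sup|E_{\omega j}|\le\varepsilon_0/2+3\varepsilon_1/\rho=\varepsilon_0$. For every other $i$ we still have $\sup|E_{\omega i}|\le2\varepsilon_0/\rho$. By (2.4), the specified arcs persist for $G$ in each selected $Q_\omega$ and in all its cylinders $Q_{\omega i}$. Later terms of the series do not disturb these arcs, since the arcs of a relay avoid the interiors of its smaller cylinders.

Let $X$ be an open and closed subset of the zero set of $G$ in $Q$. In each cylinder just mentioned, homotopy invariance shows that the degrees of the points of $X$ have the same sum on the top as on the bottom. The two negative points are joined by an arc, so $X$ contains both or neither. Thus $X$ contains equally many positive points on the top and on the bottom. Following the arcs of (R2), we obtain:

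(2.5) *The number of positive points in $X$ is the same on the top and on the bottom of all the selected cylinders, including $Q$.*

In case (ii), suppose that this number is $1$. Then $X$ and its complement in the zero set both meet every selected cylinder. They are disjoint compact sets and the cylinders shrink to a point, which is impossible. So $X$ contains all four positive points of $Q$ or none of them. In a compact metric space, each component is an intersection of open and closed sets. This proves (ii).

In case (iii), the zero set is a compact one-dimensional manifold with six boundary points. Apply (2.5) to its components. The two arcs $\alpha,\alpha'$ starting at the positive points on the top must end at the positive points on the bottom. Each contains exactly one of the two positive arcs in the selected cylinder $Q_\omega$ with $|\omega|=k$.

The selection of $\omega$ uses only values of $E_A$ outside the cylinders of generation $k$, so $\omega$ is independent of $A$. Adding $\omega$ to $A$, or removing it, changes $G$ only inside $Q_\omega$. There it exchanges the two positive connections and retains the negative one. The initial part of $\alpha$ is then continued along a part of $\alpha'$. By (2.5) it must reach the bottom end of $\alpha'$. Thus this involution on the sets $A$ exchanges the two outcomes, and (iii) follows.

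## 3. The main theorems

We begin with the two sufficient conditions. The first requires neither strictness nor a Lipschitz condition.

**THEOREM 3.1.** *Let $g:S\to R^n$ be continuous, let $e\in\operatorname{int}S^*$, and suppose that for some $b\in R^n$*

$$\langle g(x)-g(y),x-y\rangle\ge-\langle b,x-y\rangle^2\qquad(x,y\in S).$$

*Then for almost every $q$ the problem $(S,e,g+q)$ has a unique path, and this path has locally finite length.*

Proof. We may assume that $b\ne0$. Use (2.1) with $C=bb^T$. On $Z_{q+tb}$ write $x=Jz$ and $\beta=t-\langle b,x\rangle$, so that

$$z-x=-q-\beta b-\theta e .$$

Map $Z_{q+tb}$ into the plane by

$$\pi=(\beta-\langle b,x\rangle,\ \theta-\langle e,x\rangle).$$

Suppose that two points, possibly with different values of $t$, have the same image. Denote differences by $\Delta$. Monotonicity gives

$$0\le\langle\Delta(z-x),\Delta x\rangle=-(\Delta\beta)^2-(\Delta\theta)^2 .$$

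Hence $\Delta\beta=\Delta\theta=0$, the vector $d=\Delta x=\Delta z$ is orthogonal to $b$ and $e$, and $\Delta t=0$. In particular the images for different $t$ are disjoint.

Suppose that $d\ne0$. The two points $x$ solve the complementarity problem of the same monotone map $g+C+q+\beta b+\theta e$, whose solution set is convex. Therefore $Z_{q+tb}$ contains a segment in the direction $(d,0)$, along which $J$ has directional derivative $d$. At a point of this segment where $J$ is differentiable, its derivative $D$ satisfies $\|D\|\le1$ and $Dd=d$. It follows that $D^Td=d$. Consequently $d$ is orthogonal to the range of

$$DF=[\,I-(I+bb^T)D,\ \ e\,].$$

By Lemma 2.2(i), this is possible only when $q+tb$ belongs to a fixed null set.

Lemma 2.3 now shows that $Z_q$ has no triod for almost every $q$, and Lemma 2.4 completes the proof.

**THEOREM 3.2.** *Let $\operatorname{rank}M\le2$ and $e\in\operatorname{int}S^*$. Then $(S,e,Mx+q)$ has a unique path for almost every $q$.*

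Proof. The case $n=1$ is covered by Theorem 3.1. Otherwise let $U$ be a two-dimensional subspace containing the range of $M$, with orthogonal projection $P$. Put

$$X_q=\{(y,r)\in K\times R:y\in Y(q+rMy)\}.$$

We first show that $X_q$ has no triod for almost every $q$.

Let $0\ne b\in U$, and let $q$ satisfy Lemma 2.6. If $p,p'\in U$, $y\in Y(q+p)$ and $y'\in Y(q+p')$, then $\langle p-p',y-y'\rangle\le0$. So $p-Py$ determines $p$ and $Py$, and hence also $y$. If $My\notin Rb$, then $y$ and $p=tb+rMy$ determine $t$ and $r$. Thus

$$(y,r)\mapsto tb+rMy-Py$$

maps the sets $X_{q+tb}\cap\{My\notin Rb\}$ injectively onto disjoint subsets of $U$. Apply Lemma 2.3 with two independent vectors $b$. For almost every $q$, no triod in $X_q$ has its vertex at a point with $My\ne0$.

A point of $X_q$ with $My=0$ has $y\in Y(q)$. At almost every $q$, the map $Y$ is single-valued and differentiable [13]. This means that $y'=Y(q)+DY(q)p+o(|p|)$, uniformly for $y'\in Y(q+p)$. At almost every $q$ with $MY(q)=0$, the density theorem gives $M\,DY(q)=0$. For such $q$, points $(y',r')\in X_q$ near $(Y(q),r)$ satisfy $|My'|=o(|r'My'|)$. This forces $My'=0$ and $y'=Y(q)$. So $X_q$ is locally a segment there, and contains no triod at all.

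If $\Pi$ is the nearest point map onto $K$, then $X_q$ is homeomorphic to the level set at $-q$ of

$$(z,r)\mapsto z-\Pi z+rM\Pi z .$$

By Lemma 2.2(ii), for almost every $q$ an arc of $X_q$ leaves $(Y(q),0)$ into $r<0$. The map $(y,r)\mapsto ry$ is a homeomorphism of $X_q\cap\{r\ge0\}$ onto $\Gamma$. Hence (2.2) holds, and Lemma 2.4 applies.

We next show that, for $n\ge5$, every other matrix fails.

**THEOREM 3.3.** *Let $n\ge5$. Suppose that $M+M^T$ has at least two negative eigenvalues and that $\operatorname{rank}M\ge3$. There are a five-dimensional closed convex cone $S$, a vector $e\in\operatorname{int}S^*$, nonempty open sets $\mathcal N\subset R^n$ and $\mathcal I\subset(0,\infty)$, and polyhedral cones $S_k\to S$ such that*

*(i) for every $q\in\mathcal N$ the problem $(S,e,Mx+q)$ has more than one Eaves set;*

*(ii) for almost every $(q,r)\in\mathcal N\times\mathcal I$ the sequence $x(S_k,q,r)$ has two distinct limit points.*

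*If $M$ is replaced by $M+c\,ee^T$ with $c$ large, then $\mathcal N$ and the $S_k$ can instead be chosen so that*

*(iii) for almost every $q\in\mathcal N$, Lemke's path on $S_k$ ends at a solution for all large $k$, and these solutions have two distinct limit points.*

Proof. *The cones.* Choose a plane $W$ on which $\langle Mx,x\rangle$ is negative definite. It has a basis $w_1,w_2$ such that, for some real $\kappa$,

$$\big(\langle M(u_1w_1+u_2w_2),w_i\rangle\big)_{i=1,2}=\kappa u^\perp-u .$$

The subspace $W'=\{x:Mx\perp W\}$ is complementary to $W$, so $\dim W'\ge3$. Since $\operatorname{rank}M\ge3$, some $x_0\in W'$ has $Mx_0\ne0$. The functional $\langle Mx_0,\cdot\rangle$ vanishes on $W$ and is therefore nonzero on $W'$. Choose $w_3,w_4\in W'$ with $x_0,w_3,w_4$ independent and

$$\langle Mx_0,w_3\rangle=1,\qquad\langle Mx_0,w_4\rangle=0 .$$

Take $e$ orthogonal to $w_1,\dots,w_4$ with $\langle e,x_0\rangle=1$. Take $q_0$ orthogonal to $W$ with $\langle q_0,w_3\rangle=-1$ and $\langle q_0,w_4\rangle=1$.

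Let $\Xi$ stand for $\Psi$ or any $\Psi_{k,A}$ of Lemma 2.8, and put

$$f(u,v)=\tfrac12|u|^2+\tfrac12\Lambda v^2+\Xi(u,v).$$

For large $\Lambda$ all these functions are uniformly convex. Let $S(\Xi)$ be the cone with base

$$K=\{x_0+\eta(u_1w_1+u_2w_2+vw_3)+\eta^2sw_4:\ f(u,v)\le s\le s_0\}.$$

We take first $\Lambda$ large, then $\eta>0$ small, then $s_0$ large, and finally $q$ close to $q_0$. All choices are independent of $\Xi$. The cone of the theorem is $S=S(\Psi)$.

Let $y=y(\zeta)$ be the point of $K$ with $s=f(\zeta)<s_0$, and put $\lambda=\langle q+rMy,w_4\rangle$. If $\lambda>0$, then $y$ minimizes $\langle q+rMy,\cdot\rangle$ on $K$ exactly when the first order conditions in $v$ and $u$ hold. On the sets considered below, the condition in $v$ gives

$$r=r(\zeta)=-\frac{\langle q,\,w_3+\eta f_vw_4\rangle}{\langle My,\,w_3+\eta f_vw_4\rangle}.\tag{3.1}$$

With this value of $r$, the condition in $u$ is

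$$H_q(\zeta):=\lambda\nabla_uf+r(\kappa u^\perp-u)+\eta^{-1}\big(\langle q,w_i\rangle\big)_{i=1,2}=0 .\tag{3.2}$$

*The arc from the origin.* For $q=q_0$, the map $H_q$ vanishes when $u=0$ and $v\ge1$. There put $t=\eta\Lambda v$, and restrict to $t\le2$. Then $y=x_0+\Lambda^{-1}(tw_3+\frac12t^2w_4)$, and

$$r=\frac{1-t}{1+O(t/\Lambda)},\qquad\frac{dr}{dt}=-1+O(1/\Lambda),\qquad\lambda=1+O(t/\Lambda).$$

Thus $\xi=r/\lambda$ lies in $[0,1)$ for $0<t\le1$. On this segment

$$\lambda^{-1}D_uH_q=\begin{pmatrix}1-\xi+\varepsilon\psi''(0)&-\kappa(1+\xi)\\-\kappa(1-\xi)&1-\xi+\mu\end{pmatrix},$$

whose determinant is at least $(1-\xi)(\mu-2\kappa^2)>0$. Hence, for $q$ near $q_0$, there is a regular arc of zeros from a point with $r=0$ to a positive point on the top of $Q$. The function $r$ increases strictly along it. We call it the *entering arc*.

*The cylinder.* On $\{|u|\le1,\ |v|\le3\}$ and for $q=q_0$, we have, in the Lipschitz norm,

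$$\lambda=1+O(\eta),\qquad r=1-\eta(\Lambda v+O(1))+O(\eta^2).$$

The term $O(1)$ is independent of $\Lambda$. It follows that $H_q=G_\Xi+E$, where $\|E\|$ is as small as we please when $\eta$ is small and $q$ is close to $q_0$. By (3.1) and (3.2), $E(\zeta)$ depends on $\Xi$ only through its value and gradient at $\zeta$. So Lemma 2.8 is applicable.

From the positive points on the bottom of $Q$, two nearly vertical regular arcs descend to $v=-3$. We call them the *leaving arcs*. Like the entering arc, they do not depend on $\Xi$. Along them $r$ increases, with derivative bounded away from zero. Its final values exceed all its values on $Q$ and on the entering arc. Choose an open interval $\mathcal I$ with closure in this gap, uniformly for $q$ near $q_0$.

Subtracting a multiple of $e$ from $q$ does not affect (3.1) or (3.2), but raises $\theta$ by a constant. We may therefore assume that $\theta>0$ at all the points $r(\zeta)y(\zeta)$ under consideration. Let $\mathcal N$ be a sufficiently small ball about $q_0$.

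The map $\zeta\mapsto r(\zeta)y(\zeta)$ embeds the three arcs and the zeros in $Q$ into $\Sigma$. Conversely, every nonzero $x\in\Sigma$ close to their image comes from a nearby zero of $H_q$. Indeed, $x/\langle e,x\rangle$ is close to the corresponding $y(\zeta)$; at the origin this holds because $\langle q,\cdot\rangle$ has a unique minimizer on $K$. The inequality $\lambda>0$ then forces it onto the graph of $f$. We identify these sets with their images in $\Sigma$.

*Proof of (i).* Let $\Xi=\Psi$, and let $T$ be the component of $0$ in $\Sigma$. It is an Eaves set. By Lemma 2.8(ii), it contains the entering arc, both leaving arcs, and a continuum of zeros in $Q$ joining them.

Remove from $T$ a short open subarc of the first leaving arc. This subarc is open in $\Sigma$ and contains no solution. The remainder has at most two components. If the component of $0$ is an Eaves set, we are done. Otherwise there is a second component, which is unbounded or contains a solution. Its union with the first leaving arc, the continuum and the entering arc is an Eaves set. It omits the interior of the second leaving arc, so it differs from $T$.

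*Proof of (ii).* The numbers $\langle q,w_1\rangle$ and $\langle q,w_2\rangle$ enter (3.2) only as an additive constant. By Sard's theorem, for almost every $q\in\mathcal N$, zero is a regular value of $H_q$ on $Q$ for all the functions $\Xi=\Psi_{k,A}$.

Fix such a $q$, and let $r\in\mathcal I$. For the cone $S(\Psi_{k,A})$, the component of $0$ in $\Sigma\cap D_r$ is a single arc. It follows the entering arc, crosses $Q$, and follows one of the leaving arcs up to level $r$. Its end is one of two distinct points $x^1(q,r)$ and $x^2(q,r)$, which do not depend on $k$ or $A$.

Choose sets $A_k\subset\{1,\dots,N\}^k$ independently and uniformly at random. By Lemma 2.8(iii), the choices of leaving arc are independent and equally likely. So almost surely both occur infinitely often. By Fubini's theorem, there is a fixed sequence $A_k$ for which this happens for almost every $q\in\mathcal N$.

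For each $k$, approximate the base of $S(\Psi_{k,A_k})$ by polytopes. By Lemma 2.5, the Lemke points of the approximating cones converge to the end just described, almost everywhere on $\mathcal N\times\mathcal I$. Choose one of these cones, $S_k$, so that its base is within $1/k$ of the given base, and its Lemke point is within $1/k$ of that end outside a set of measure $2^{-k}$. Then $S_k\to S$, and the Borel–Cantelli lemma gives (ii).

*Proof of (iii).* Fix $r_0\in\mathcal I$. Replace $M$ by $M+c\,ee^T$ and $q$ by $q-cr_0e$. Equations (3.1) and (3.2) are unchanged, while $\theta$ increases by $c(r_0-r)$. Thus $\theta$ stays positive on the entering arc and on $Q$. For large $c$ it decreases strictly, and changes sign, along each leaving arc. So each leaving arc carries exactly one solution. Repeat the proof of (ii) with these two solutions as the ends, applying Lemma 2.5 at a level above both. This completes the proof.

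**THEOREM 3.4.** *For a real matrix $M$ of order $n\ge5$ the following are equivalent.*

*(a) For every closed convex cone $S$ and every $e\in\operatorname{int}S^*$, the problem $(S,e,Mx+q)$ has exactly one Eaves set for almost every $q$.*

*(b) For every such $S$ and $e$ and all polyhedral cones $S_k\to S$, the Lemke points $x(S_k,q,r)$ converge for almost every $(q,r)$.*

*(c) $M+M^T$ has at most one negative eigenvalue, or $\operatorname{rank}M\le2$.*

*When these hold, there is a unique path for almost every $q$. The limit in (b) is then, almost everywhere, the first point of this path that is a solution or satisfies $\langle e,x\rangle=r$.*

Proof. If (c) fails, then (a) and (b) fail by Theorem 3.3.

Suppose that (c) holds. If $M+M^T$ has at most one negative eigenvalue, then $M+bb^T$ is monotone for some $b$. So Theorem 3.1 or Theorem 3.2 gives a unique path for almost every $q$, and (a) follows.

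Along this path the continuous function $\langle e,x\rangle$ has only countably many local maximum values. For any other $r>0$, the component of $0$ in $\Sigma\cap D_r$ ends at the first point that is a solution or has level $r$. Lemma 2.5 gives (b) and identifies the limit.

In the complex setting of [17], the allowance of one negative direction disappears.

**COROLLARY 3.5.** *Let $M$ be a complex matrix of order $n\ge3$, acting on $C^n$. Each of (a) and (b) holds if and only if $M$ is monotone or has complex rank at most one.*

Proof. Passing to $R^{2n}$ doubles both the rank of $M$ and the number of negative eigenvalues of its hermitian part. Apply Theorem 3.4.
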